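\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand\modelss{\mathrel{{\mathrel|\joinrel\approx}}}
\newcommand\B[1]{\mathbf{B}_{#1}\,}
\newcommand\UP{\mathsf{UP}}
\newcommand\F{\mathbb{F}_2}
\newcommand\one{\mathbf{1}}
\newcommand\BigO{\mathcal{O}}
\newcommand\cc[1]{\textup{\textsf{\small #1}}}
\newcommand\step[1]{\par\smallskip\noindent\emph{#1.}\ }
\newcommand{\problem}[3]{%
\begin{center}\begin{tabular}{|r@{\;}p{0.75\textwidth}|}\hline
\multicolumn{2}{|l|}{#1}\\ \textit{Instance:} & #2\\ \textit{Problem:} & #3\\
\hline\end{tabular}\end{center}}

\title{No Sound Reasoner Makes Limited Belief Fixed-Parameter Tractable,
Unless Sparse Parities with Low Noise Are Easy to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

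\begin{document}
\maketitle

\begin{abstract}
Logics of limited belief control the cost of reasoning through a \emph{belief level}, the number of nested case splits an agent may make.
Level $k$ is decidable in time $N^{\BigO(k)}$ on inputs of size $N$, and Chen, Saffidine, and Schwering showed that the problem is \cc{W[P]}-complete for parameter $k$ in the propositional case.
Their result concerns the exact boundary of a level.
It leaves room for a better logic that draws additional sound conclusions and, in exchange, runs in time $f(k)\cdot N^{\BigO(1)}$.

We show that any such reasoner would learn parities of every constant number of variables out of $n$, under noise rate $n^{-\delta}$ for every $\delta>0$, in polynomial time of one fixed degree.
Moreover, suppose that learning parity with inverse-polynomial noise is hard and that planted $t$-XOR in dimension $n^{\delta}$ requires time $n^{\Omega(t)}$ for some $\delta>0$.
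Then for all large constants $k$, every sound reasoner that draws the conclusions of level $k$ needs time $N^{\Omega(k/\log k)}$.
These conditional bounds hold for propositional knowledge bases in 3-CNF.
They exclude a fixed polynomial time bound for every sound hierarchy of logics that has unit propagation and reasoning by cases.
\end{abstract}

\section{Introduction}

An agent with bounded resources cannot be expected to know every consequence of its knowledge base.
The logics of limited belief developed in \cite{LLL,LL,Sch} therefore arrange consequences in \emph{belief levels}.
Level $0$ contains what follows by unit propagation and subsumption, and each further level permits one more case split.
The depth-bounded logics of \cite{DFG,DAg} follow the same plan.

For example, the knowledge base
\[
p\lor p'\lor q,\qquad p\lor\neg p'\lor q,\qquad \neg p\lor p'\lor q,\qquad \neg p\lor\neg p'\lor q
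\]
yields $q$ at level $2$, by splitting on $p$ and $p'$, but not at level $1$.
If these four clauses are buried among a million others, the argument for $q$ still has only four cases.
The expensive part is finding the two atoms to split on.

Chen, Saffidine, and Schwering \cite{CSS} determined what this search costs.
Every constant level is decidable in polynomial time.
Yet even for propositional knowledge bases, the problem is \cc{PSPACE}-complete when the level is input, and \cc{W[P]}-complete when it is a parameter.
They recommend that future versions of the logic take the cost of belief levels into account, and they ask whether other approaches to bounded reasoning behave in the same way.

There is a natural way to try to avoid their lower bounds.
A user who requests level $k$ wants all conclusions of that level and no wrong ones.
Additional correct conclusions do no harm.
We call an algorithm with this guarantee a \emph{$k$-reasoner}.
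The relaxation disposes of \cc{PSPACE}-hardness, because a classical reasoner is a $k$-reasoner for every $k$.
Relaxations of this kind can also dispose of parameterized hardness.
Finding a $k$-clique is \cc{W[1]}-hard, but graphs with a $k$-clique can be told from $(k-1)$-colorable graphs in polynomial time \cite{GLS}.
The question for the design of limited logics is thus the following:
\begin{quote}
\emph{Is there any sound method that draws all conclusions of belief level $k$ in time $f(k)\cdot N^{\BigO(1)}$?}
\end{quote}

When terms range over many names, the answer is negative for a simple reason.
A knowledge base can state that $k$ terms name a clique in a given graph, and if there is no such clique, splitting all $k$ terms refutes it.
That argument, however, itself has $N^{\Omega(k)}$ cases.
In the propositional case a level-$k$ argument has at most $2^k$ cases, and this is the case we study.

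Hardness results for finding backdoors \cite{Sze}, narrow proofs \cite{Ber}, or short proofs \cite{AR,AM} do not answer the question, since a reasoner need not find any of these objects.
The closest notion is \emph{weak automatability} \cite{Pud,AB}, the task of telling formulas with short refutations from satisfiable ones.
Cryptographic evidence against it has been given for strong proof systems \cite{KP,BPR,ACG}, and weakly automating resolution would solve parity games in polynomial time \cite{BPT}.
Weakly automating tree-like resolution would give $k$-reasoners with running time $2^{\BigO(k)}N^{\BigO(1)}$.
Our question allows an arbitrary function $f$, so a negative answer needs hard instances whose level is a \emph{constant}.

\begin{table}
\centering
\caption{The cost of belief level $k$ for propositional knowledge bases. Each lower bound for sound reasoners is conditional on the assumption in its row.}
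\label{tab}
\smallskip
\begin{tabular}{lp{0.23\textwidth}p{0.33\textwidth}l}
\toprule
Task & Result & Assumption & \\
\midrule
Exact & time $N^{\BigO(k)}$, \cc{W[P]}-c & --- & \cite{CSS}\\
\midrule
Sound & no fixed exponent & sparse parities with noise $n^{-\delta}$ have no fixed-exponent learners & Theorem~\ref{thm:noisy}\\[2pt]
Sound & no fixed exponent & the same for $n^{\delta}$ noiseless examples, and low-noise LPN is hard & Theorem~\ref{thm:clean}\\[2pt]
Sound & time $N^{\Omega(k/\log k)}$ & planted $t$-XOR in dimension $n^\delta$ needs time $n^{\Omega(t)}$, and low-noise LPN is hard & Theorem~\ref{thm:exp}\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Contribution}

We answer the question in the negative, assuming that sparse parities are hard to learn.
Suppose that for some constant $c$, every level $k$ has a $k$-reasoner with running time $\BigO(N^c)$.
We prove that parities of any constant number $\sigma$ of variables out of $n$ can then be learned from uniform examples with noise rate $n^{-\delta}$ in time $\BigO(n^{2c}\log^2 n)$, for every $\delta>0$.
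For fixed $\delta<1$, all learners we know of take time $n^{\Omega(\sigma)}$ \cite{Val,CSZ}.
If learning parity with noise (LPN) is hard at some inverse-polynomial noise rate, the reasoners also learn noiseless sparse parities from $\BigO(n^\delta)$ examples in time $\BigO(n^{2c+1})$.
For comparison, the polynomial-time learner of \cite{KS} uses about $n^{1-1/\sigma}$ examples.

Under quantitative forms of these assumptions, we show that the exponent of every $k$-reasoner is $\Omega(k/\log k)$.
Exhaustive search for the splits is then optimal among all sound methods, up to a factor $\BigO(\log k)$ in the exponent.
Table~\ref{tab} lists the results.
Our assumptions are average-case ones, and Proposition~\ref{prop:barrier} explains why an ordinary \cc{W[1]}-hardness proof should not be expected.

The proofs use a knowledge base which states that a few columns of a matrix nearly sum to zero.
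A suitable dependency among a few rows contradicts this statement.
Several ingredients come from elsewhere.
The contradiction is a double counting of parities as in \cite{Tse}.
Playing a sparse dependency against a noisy codeword is the mechanism of Alekhnovich's cryptosystem \cite{Ale}.
Decryption that reads few bits appears in \cite{ABW}, planted XOR is combined with LPN in \cite{ASSVV}, and the use of cryptosystems against proof search goes back to \cite{KP}.

Three further steps give us a constant level.
First, the reasoner splits only on atoms that belong to the dependent rows, and unit propagation disposes of all the columns at once.
Second, we pack constantly many examples into each row, which turns rare noise into noise that is bounded in every row.
Third, the construction is symmetric under transposition, so we need not know how the reasoner behaves on a random matrix.

Section~\ref{sec:logic} recalls the logic and defines the reasoning problem.
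Section~\ref{sec:gadget} builds the gadget.
Sections~\ref{sec:pc} and~\ref{sec:fine} prove the lower bounds, and Section~\ref{sec:other} transfers them to other forms of limited reasoning.

\section{The Logic of Limited Belief}\label{sec:logic}

We use the propositional fragment of the logic in \cite{CSS}.
Lower bounds for this fragment apply to the full logic as well.

\subsection{The Language}

Fix a standard name $\top$.
An \emph{atom} $p$ stands for the equation $f_p=\top$, where distinct atoms have distinct function terms $f_p$.
A \emph{literal} is an atom or its negation.
\emph{Objective formulas} are built from atoms with $\neg$ and $\lor$, and $\land$ is the usual abbreviation.
A \emph{clause} is a set of literals, read as their disjunction.
A finite set of clauses is in \emph{3-CNF} if every clause has at most three literals.
Its \emph{size} $N$ is the number of literal occurrences.

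\subsection{The Semantics}

For a set of clauses $s$, let $\UP(s)$ be the least superset of $s$ that is closed under two operations: deleting from a clause the complement of a literal that forms a unit clause, and adding literals to a clause.
For objective $\alpha,\beta$, truth is defined by these rules:
\begin{enumerate}
\item $s\modelss \alpha$ iff $\alpha\in\UP(s)$, if $\alpha$ is a clause;
\item $s\modelss\alpha\lor\beta$ iff $s\modelss\alpha$ or $s\modelss\beta$, if $\alpha\lor\beta$ is not a clause;
\item $s\modelss\neg(\alpha\lor\beta)$ iff $s\modelss\neg\alpha$ and $s\modelss\neg\beta$;
\item $s\modelss\neg\neg\alpha$ iff $s\modelss\alpha$;
\item $s\modelss\B0\alpha$ iff $s\modelss\alpha$;
\item $s\modelss\B{k+1}\alpha$ iff for some atom $p$, both $s\cup\{p\}\modelss\B k\alpha$ and $s\cup\{\neg p\}\modelss\B k\alpha$.
\end{enumerate}
In the full logic, Rule~6 branches over all names for $f_p$.
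Every name other than $\top$ acts on propositional clauses as $\neg p$ does, which leaves the two cases shown.

We write $\models$ for classical entailment and use four facts from \cite[Section~2]{CSS}.
Explicit belief in a knowledge base with clauses $s$ implies $\B k\alpha$ iff $s\modelss\B k\alpha$.
Belief is sound, that is, $s\modelss\B k\alpha$ implies $s\models\alpha$.
It is monotone in $k$.
Finally, only atoms that occur in $s$ or $\alpha$ need to be split.

A \emph{splitting tree} is a binary decision tree that queries atoms.
Each leaf determines a partial assignment $\rho$, which we identify with a set of unit clauses.
We call $s$ \emph{$k$-refutable} if there is a splitting tree of depth at most $k$ such that $\UP(s\cup\rho)$ contains the empty clause at every leaf $\rho$.

\subsection{The Sound Reasoning Problem}

\problem{Sound Level-$k$ Reasoning}
{A set of clauses $s$ in 3-CNF and an atom $q$.}
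{Accept if $s\modelss\B k q$, and reject if $s\not\models q$. In all other cases either answer is allowed.}

A \emph{$k$-reasoner} is an algorithm for this problem.
It may be randomized, with error probability at most $1/3$ whenever an answer is prescribed.
Time is measured on a random access machine with words of logarithmic length, and time bounds apply to all inputs.

We say that \emph{sound reasoning has exponent $c$}, where $c\ge1$, if for every $k$ some $k$-reasoner runs in time $\BigO(N^c)$.
Both the algorithm and the hidden constant may depend on $k$.
A single algorithm with running time $f(k)\cdot N^c$ is a special case.

\begin{lem}\label{lem:ref}
A $k$-reasoner with running time $\BigO(N^c)$ exists iff some algorithm with running time $\BigO(N^c)$ accepts every $k$-refutable set in 3-CNF and rejects every satisfiable one, each with probability at least $0.99$.
\end{lem}

\begin{proof}
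Given a reasoner, ask it about an atom $q$ that does not occur in $s$, and take the majority of constantly many runs.
If $s$ is $k$-refutable, then $s\modelss\B k q$.
If $s$ is satisfiable, then $s\not\models q$.
Conversely, $s\cup\{\neg q\}$ is $k$-refutable if $s\modelss\B k q$, and satisfiable if $s\not\models q$.
\end{proof}

From now on we use reasoners in the form given by Lemma~\ref{lem:ref}.
Both prescribed answers have short certificates, which obstructs the usual route to hardness.

\begin{prop}\label{prop:barrier}
Suppose a deterministic many-one fpt-reduction maps instances $(G,\kappa)$ of Clique to pairs $(s,k)$ such that $s$ is $k$-refutable for yes-instances and satisfiable for no-instances, or vice versa.
Then the absence of a $\kappa$-clique can be verified nondeterministically in time $f(\kappa)\cdot|G|^{\BigO(1)}$ for some computable $f$.
\end{prop}

\begin{proof}
By soundness the two properties of $s$ exclude each other.
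So it suffices to compute $(s,k)$ and verify the property that belongs to no-instances.
To do so, guess a model or a splitting tree with at most $2^k$ leaves, and check it.
\end{proof}

No such verification procedure for the absence of cliques is known.

\section{Parity Gadget}\label{sec:gadget}

Fix an odd integer $t\ge3$ and integers $w,r\ge1$.
We write $[n]$ for $\{1,\dots,n\}$, $|u|$ for the Hamming weight of $u\in\F^w$, and $\one$ for the all-ones word in $\F^w$.
Logarithms are binary.
Let $M$ be an $m\times n$ matrix whose entries $M[i,v]$ are words in $\F^w$.
\begin{itemize}
\item A \emph{column witness with error $\varepsilon$} is a set $D\subseteq[n]$ of size $t$ such that $\bigl|\sum_{v\in D}M[i,v]\bigr|\le\varepsilon$ for all $i\in[m]$.
\item A \emph{row witness with error $\varepsilon$} is a set $T\subseteq[m]$ of size $t$ such that $\bigl|\one+\sum_{i\in T}M[i,v]\bigr|\le\varepsilon$ for all $v\in[n]$.
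\end{itemize}
If $w>2tr$, no matrix has both witnesses with error $r$.
Indeed, the sum of the entries in $T\times D$ would be within distance $tr$ of $0$, and also within distance $tr$ of $t\cdot\one=\one$.
Our gadget asserts that a column witness exists.
It is arranged so that a row witness refutes it with a number of splits independent of $m$ and $n$.

There are at most $(w+1)^r$ words of weight at most $r$.
Let $b=\lceil r\log(w+1)\rceil$, and fix a map $\mathrm{dec}$ from $\{0,1\}^b$ onto the set of these words.
For $i\in[m]$, $j\in[t]$, $v\in[n]$, and $a\in[w]$ we use the following atoms:
\begin{itemize}
\item $x_{j,v}$ says that the $j$th selected column is $v$;
\item $y_{i,j,a}$ is bit $a$ of the entry of that column in row $i$;
\item $z_{i,j,a}$ is the sum $y_{i,1,a}+\dots+y_{i,j,a}$;
\item $e_i=(e_{i,1},\dots,e_{i,b})$ encodes the sum of the selected entries in row $i$.
\end{itemize}
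We identify truth values with elements of $\F$ and read $z_{i,0,a}$ as the constant $0$.
For a bit $\xi$, let $\langle p=\xi\rangle$ be the literal $p$ if $\xi=1$ and $\neg p$ otherwise.
For all $i,j,v,a$, the gadget contains
\begin{align}
& x_{j,1}\lor\dots\lor x_{j,n}, \label{c1}\\
& \neg x_{j,v}\lor\langle y_{i,j,a}=M[i,v]_a\rangle, \label{c2}\\
& z_{i,j,a}=z_{i,j-1,a}+y_{i,j,a}, \label{c3}\\
& z_{i,t,a}=\mathrm{dec}(e_i)_a. \label{c4}
\end{align}
Each equation in \eqref{c3} and \eqref{c4} is written with one clause per violating assignment of its atoms.
Finally, we replace every clause $\ell_1\lor\dots\lor\ell_h$ with $h>3$ by the chain
\[
\ell_1\lor o_1,\qquad \neg o_1\lor\ell_2\lor o_2,\qquad\dots,\qquad\neg o_{h-1}\lor\ell_h
\]
with fresh atoms $o_1,\dots,o_{h-1}$.
The resulting set $s(M)$ is in 3-CNF.
For fixed $t,w,r$ it has size $\BigO(mn)$ and can be built in time $\BigO(mn)$.

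Call a partial assignment $\rho$ \emph{closed} if
\begin{itemize}
\item[(i)] it falsifies a clause of \eqref{c3} or \eqref{c4}, or
\item[(ii)] there is a $j$ such that for every $v\in[n]$, $\rho$ gives some atom $y_{i,j,a}$ a value different from $M[i,v]_a$.
\end{itemize}

\begin{lem}\label{lem:basic}
If $M$ has a column witness with error $r$, then $s(M)$ is satisfiable.
If some splitting tree of depth at most $k$ has only closed leaves, then $s(M)$ is $k$-refutable.
\end{lem}

\begin{proof}
Let $\{v_1,\dots,v_t\}$ be a column witness.
Make $x_{j,v}$ true iff $v=v_j$, and give the $y$- and $z$-atoms their intended values.
The sum in row $i$ has weight at most $r$, so a suitable value of $e_i$ exists.
This satisfies \eqref{c1}--\eqref{c4}, and an assignment that satisfies a clause extends to its chain.

For the second claim, note that unit propagation refutes a chain once all literals of the original clause are false.
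This settles leaves of type (i).
At a leaf of type (ii), the clauses \eqref{c2} yield $\neg x_{j,v}$ for every $v$, which makes all literals of \eqref{c1} false for that $j$.
\end{proof}

\begin{lem}\label{lem:approx}
If $w>2tr$ and $M$ has a row witness with error $r$, then $s(M)$ is $k$-refutable for $k=t(2tw+b)$.
\end{lem}

\begin{proof}
Let $T$ be the witness.
Split on all $y$-, $z$-, and $e$-atoms of the rows $i\in T$.
There are $k$ of them.
Consider a leaf that is not of type (i), and write $y_{i,j}\in\F^w$ for the word of values it gives to $y_{i,j,1},\dots,y_{i,j,w}$.
By \eqref{c3} and \eqref{c4}, $\bigl|\sum_j y_{i,j}\bigr|\le r$ for every $i\in T$.
Since $t$ is odd, the word
\[
\sum_{j\in[t]}\Bigl(\one+\sum_{i\in T}y_{i,j}\Bigr)=\one+\sum_{i\in T}\sum_{j\in[t]}y_{i,j}
\]
has weight at least $w-tr>tr$.
Hence $\bigl|\one+\sum_{i\in T}y_{i,j}\bigr|>r$ for some $j$.
As $T$ is a row witness, no column $v$ satisfies $M[i,v]=y_{i,j}$ for all $i\in T$.
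So the leaf is of type (ii), and Lemma~\ref{lem:basic} applies.
\end{proof}

When the row witness has no error, an adaptive choice of splits does much better.

\begin{lem}\label{lem:exact}
If $w>tr$ and $M$ has a row witness with error $0$, then $s(M)$ is $k$-refutable for $k=t(b+\lceil\log t\rceil+2)$.
\end{lem}

\begin{proof}
Let $T$ be the witness.
We describe a splitting tree in three stages.
A branch ends as soon as its assignment is of type (i).

\step{Choosing a bit position}
Split on the $tb$ atoms in $e_i$ for $i\in T$.
The word $\sum_{i\in T}\mathrm{dec}(e_i)$ has weight at most $tr<w$, so it is $0$ at some position $a$.
Split on the $t$ atoms $z_{i,t,a}$ for $i\in T$.
If the branch continues, their values sum to $0$ by \eqref{c4}.

\step{Choosing a selected column}
Whenever the values $z_{i,j,a}$ for $i\in T$ are known, put $\Delta_j=j+\sum_{i\in T}z_{i,j,a}\in\F$.
We have $\Delta_0=0$ and $\Delta_t=1$.
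Maintain $j_0<j_1$ with $\Delta_{j_0}=0$ and $\Delta_{j_1}=1$.
While $j_1-j_0>1$, let $j=\lfloor(j_0+j_1)/2\rfloor$, split on $z_{i,j,a}$ for $i\in T$, and replace $j_0$ or $j_1$ by $j$ according to $\Delta_j$.
After at most $t\lceil\log t\rceil$ splits we have a $j$ with $\Delta_{j-1}=0$ and $\Delta_j=1$.

\step{Closing the branch}
Split on the $t$ atoms $y_{i,j,a}$ for $i\in T$.
Unless a clause of \eqref{c3} is falsified,
\[
\sum_{i\in T}y_{i,j,a}=(\Delta_j+j)+(\Delta_{j-1}+j-1)=0 .
\]
But $\sum_{i\in T}M[i,v]_a=1$ for every $v$, so the leaf is of type (ii).
The depth is at most $tb+t+t\lceil\log t\rceil+t=k$, and Lemma~\ref{lem:basic} applies.
\end{proof}

The two kinds of witnesses are related by a symmetry.
Let $M^*$ be the $n\times m$ matrix with $M^*[v,i]=M[i,v]+\one$.

\begin{lem}\label{lem:star}
We have $M^{**}=M$, and $M^*$ is uniformly distributed if $M$ is.
A column witness of $M$ is a row witness of $M^*$ with the same error.
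\end{lem}

\begin{proof}
The first two claims are immediate.
If $|D|=t$, then $\one+\sum_{v\in D}M^*[v,i]=\sum_{v\in D}M[i,v]$, because $t+1$ is even.
\end{proof}

\section{Parameterized Complexity}\label{sec:pc}

We now turn reasoners into learning algorithms.
For a random matrix $M$, the set $s(M)$ will typically be neither satisfiable nor $k$-refutable, so a reasoner may answer as it pleases.
The symmetry makes this freedom harmless.

\begin{lem}\label{lem:test}
Suppose sound reasoning has exponent $c$.
For every odd $t\ge3$, every $r\ge1$, and $w=2tr+1$, there is a test on $n\times n$ matrices over $\F^w$ with running time $\BigO(n^{2c})$ such that
\begin{itemize}
\item every matrix that has a column witness with error $r$ passes with probability at least $0.98$;
\item a uniformly random matrix passes with probability at most $1/2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $k=t(2tw+b)$.
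Run a $k$-reasoner on $s(M)$ and, with independent coins, on $s(M^*)$.
The matrix passes iff the first run rejects and the second accepts.

If $M$ has a column witness, then $s(M)$ is satisfiable by Lemma~\ref{lem:basic}, and $s(M^*)$ is $k$-refutable by Lemmas~\ref{lem:star} and~\ref{lem:approx}.
So $M$ passes with probability at least $0.98$.

If $M$ is uniform, then $(M,M^*)$ and $(M^*,M)$ have the same distribution by Lemma~\ref{lem:star}.
Hence the outcomes ``reject, accept'' and ``accept, reject'' are equally likely, and each has probability at most $1/2$.
\end{proof}

The learning problem is the following.

\problem{Learning $\sigma$-Sparse Parities with Noise Rate $\eta$}
{Access to independent examples $(u,\;\xi+\sum_{v\in S}u_v)$, where $S\subseteq[n]$ is an unknown set of size $\sigma$, $u\in\F^n$ is uniform, and the independent bit $\xi$ is $1$ with probability $\eta$.}
{Output $S$.}

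A \emph{learner} has to succeed with probability at least $2/3$, for all sufficiently large $n$ and every $S$.

It is convenient to treat the label as one more coordinate.
For non-empty $D\subseteq[n]$, let $P(n,D,\eta)$ be the following distribution on $\F^n$: draw a bit $\xi$ that is $1$ with probability $\eta$, and then a uniform vector $u$ with $\sum_{v\in D}u_v=\xi$.
A \emph{$t$-detector with noise bound $\bar\eta$} receives independent sample vectors from $\F^n$ and behaves as follows for all large $n$.
It accepts with probability at least $0.9$ if the samples come from $P(n,D,\eta)$ with $|D|=t$ and $\eta\le\bar\eta(n)$.
It accepts with probability at most $0.6$ if they are uniform.

Learning reduces to detection by the standard device of re-randomizing coordinates.

\begin{lem}\label{lem:search}
Fix $\sigma\ge1$, let $t$ be the odd number in $\{\sigma+1,\sigma+2\}$, and let $n'=n+t-\sigma$.
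Given a $t$-detector with noise bound $\bar\eta$, $\sigma$-sparse parities with noise rate at most $\bar\eta(n')$ can be learned with $\BigO(\log^2n)$ runs of the detector in dimension $n'$.
Each sample vector costs one example and time $\BigO(n)$.
\end{lem}

\begin{proof}
Let $Q\subseteq[n]$.
Given an example $(u,\lambda)$, replace the coordinates of $u$ outside $Q$ by fresh random bits.
Append $\lambda$ if $t=\sigma+1$, and append $\lambda+\zeta$ and $\zeta$ for a fresh random bit $\zeta$ otherwise.
If $S\subseteq Q$, the result has distribution $P(n',D,\eta)$, where $D$ consists of $S$ and the appended positions.
If $S\not\subseteq Q$, then $\lambda$ contains a discarded uniform bit as a summand, so the result is uniform.

Thus $\BigO(\log n)$ runs of the detector on fresh examples decide whether $S\subseteq Q$ with error probability at most $1/n$.
Suppose the set $S'$ of the $j<\sigma$ largest elements of $S$ is known.
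The next element is the least $h$ with $S\subseteq[h]\cup S'$, and binary search finds it.
Altogether $\sigma\lceil\log n\rceil$ decisions suffice.
\end{proof}

To \emph{stack} $mw$ vectors $u^{i,a}\in\F^n$, indexed by $i\in[m]$ and $a\in[w]$, means to form the $m\times n$ matrix with $M[i,v]_a=u^{i,a}_v$.
Stacking independent uniform vectors gives a uniform matrix.

\begin{lem}\label{lem:stack}
Let $|D|=t$.
Suppose the bits $\sum_{v\in D}u^{i,a}_v$ are independent and each is $1$ with probability at most $\eta$.
Then $D$ is a column witness with error $r$ of the stacked matrix, except with probability at most $m(w\eta)^{r+1}$.
\end{lem}

\begin{proof}
The condition fails in row $i$ only if $r+1$ of its $w$ bits are $1$.
This has probability at most $\binom{w}{r+1}\eta^{r+1}$.
Now sum over the rows.
\end{proof}

\begin{thm}\label{thm:noisy}
Suppose sound reasoning has exponent $c$.
Then for all constants $\sigma\ge1$ and $\delta>0$, $\sigma$-sparse parities with noise rate at most $n^{-\delta}$ can be learned in time $\BigO(n^{2c}\log^2n)$.
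\end{thm}

\begin{proof}
By Lemma~\ref{lem:search} it suffices to give, for each odd $t\ge3$, a $t$-detector with noise bound $2n^{-\delta}$ that uses $\BigO(n)$ samples and time $\BigO(n^{2c})$.
Let $r=\lceil1/\delta\rceil$ and $w=2tr+1$.
The detector stacks $nw$ samples into an $n\times n$ matrix and applies the test of Lemma~\ref{lem:test}.

Uniform samples are accepted with probability at most $1/2$.
For samples from $P(n,D,\eta)$, Lemma~\ref{lem:stack} shows that $D$ fails to be a column witness with probability at most
\[
n\,(2wn^{-\delta})^{r+1}=\BigO(n^{-\delta}).
\]
So these samples are accepted with probability at least $0.98-o(1)$.
\end{proof}

The sparsity $\sigma$ and the noise exponent $\delta$ affect the belief level, but they have no effect on the degree of the running time.

Our second reduction starts from a small number of noiseless examples.
It relies on the usual cryptographic assumption about dense parities \cite{BFKL}, in the low-noise regime of \cite{Ale}.

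\begin{quote}
\textbf{Low-Noise LPN Assumption.}
There is a rational $\beta\in(0,1)$ with the following property.
Let $\theta_d$ be $d^{-\beta}$ rounded up to a power of two.
Let $U\in\F^{d\times n}$ and the row vector $g\in\F^d$ be uniform, and let the entries of $\nu\in\F^n$ be independent and equal to $1$ with probability $\theta_d$.
If $n$ is polynomially bounded in $d$, then circuits of size polynomial in $d$ distinguish $(U,\,gU+\nu)$ from uniform only with negligible advantage.
\end{quote}

Given $d$ vectors from $\F^n$, let $U$ be the matrix that has them as rows.
To \emph{expand} them into $L$ vectors means to output $g_hU+\nu_h$ for $h\in[L]$, with independent $g_h$ and $\nu_h$ as above.
This replaces a random matrix by a noisy matrix of low rank, a technique used in \cite{GKPV}.
It takes time $\BigO(Ldn)$.

\begin{lem}\label{lem:expand}
Let $n$ and $L$ be polynomially bounded in $d$.
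\begin{itemize}
\item[(a)] Suppose $|D|=t$ and each input vector sums to $0$ over $D$.
Then the sums over $D$ of the output vectors are independent, and each is $1$ with probability at most $2td^{-\beta}$.
\item[(b)] Suppose the input vectors are independent and uniform.
Under the Low-Noise LPN Assumption, polynomial-time algorithms distinguish the output from $L$ independent uniform vectors only with advantage $o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
In (a), the sum of $g_hU+\nu_h$ over $D$ equals the sum of $\nu_h$ over $D$, and $\theta_d\le2d^{-\beta}$.

For (b), let $H_h$ be the distribution in which the first $h$ vectors come from the expansion and the others are uniform.
Given a challenge $(U,u)$, generate $h-1$ expanded vectors from $U$, put $u$ in position $h$, and append uniform vectors.
The result has distribution $H_h$ if $u=gU+\nu$, and $H_{h-1}$ if $u$ is uniform.
So an advantage $\epsilon$ between $H_0$ and $H_L$ gives, for some $h$, a polynomial-size circuit with advantage $\epsilon/L$ against the assumption.
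\end{proof}

\begin{thm}\label{thm:clean}
Suppose the Low-Noise LPN Assumption holds and sound reasoning has exponent $c$.
Then for all constants $\sigma\ge1$ and $\delta>0$, noiseless $\sigma$-sparse parities can be learned from $\BigO(n^\delta)$ examples in time $\BigO(n^{2c+1})$.
\end{thm}

\begin{proof}
We may assume that $\delta\le1$ is rational.
For odd $t\ge3$ we build a $t$-detector with noise bound $0$.
Let $d=\lceil n^{\delta/2}\rceil$, $r=\lceil2/(\beta\delta)\rceil$, and $w=2tr+1$.
The detector takes $d$ samples, expands them into $nw$ vectors, stacks these, and applies the test of Lemma~\ref{lem:test}.

By Lemma~\ref{lem:expand}(b), uniform samples are accepted with probability at most $1/2+o(1)$.
For samples from $P(n,D,0)$, Lemmas~\ref{lem:expand}(a) and~\ref{lem:stack} show that $D$ is a column witness except with probability $n(2twd^{-\beta})^{r+1}=o(1)$.
So they are accepted with probability at least $0.98-o(1)$.

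The detector runs in time $\BigO(n^2d+n^{2c})$.
Lemma~\ref{lem:search} multiplies the time and the number of samples by $\BigO(\log^2n)$, which stays within the stated bounds.
\end{proof}

\section{Fine-Grained Complexity}\label{sec:fine}

Next we ask how fast the exponent must grow with $k$.
Write $d$ samples from $P(n,D,0)$ as the rows of a matrix.
Its columns are $n$ vectors in $\F^d$, uniform except that those indexed by $D$ sum to zero.
This is the planted $t$-XOR problem in the sparse regime (see \cite{ASSVV}).
For $d=n^\delta$, meeting in the middle solves it in time about $n^{t/2}$, and Gaussian elimination on random sets of $d$ columns needs about $n^{(1-\delta)t}$ trials.
We assume that an exponent linear in $t$ is necessary.

\begin{quote}
\textbf{Planted XOR Assumption.}
There are rationals $\delta\in(0,1)$ and $\gamma>0$ such that the following holds for all sufficiently large odd constants $t$.
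No randomized algorithm with running time $\BigO(n^{\gamma t})$ has advantage at least $1/4$, for infinitely many $n$, in distinguishing $\lceil n^\delta\rceil$ uniform vectors from $\lceil n^\delta\rceil$ samples of $P(n,D,0)$, where $D$ is a random set of size $t$.
\end{quote}

The proof uses rectangular matrices.
With many more rows than columns, a row witness can be hidden without any noise, so that Lemma~\ref{lem:exact} applies.

\begin{thm}\label{thm:exp}
Under the Planted XOR and Low-Noise LPN Assumptions there is an $\epsilon>0$ such that, for every sufficiently large constant $k$, no $k$-reasoner runs in time $\BigO(N^{\epsilon k/\log k})$.
\end{thm}

\begin{proof}
Let $h=\lceil2/\delta\rceil$ and $r=\lceil h/(\beta\delta)\rceil$.
For odd $t\ge3$ put
\[
w=tr+1,\qquad k_t=t(b+\lceil\log t\rceil+2),\qquad c_t=\frac{\gamma t}{h+2}.
\]
Since $r$ does not depend on $t$, there is a constant $C$ with $k_t\le Ct\log t$ for all $t$.
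Let $t$ be large enough for the Planted XOR Assumption and for $c_t\ge1$.
We show that no $k_t$-reasoner runs in time $\BigO(N^{c_t})$.

Suppose one does.
Let $m=n^h$, and let $\pi_n$ be the probability that it accepts $s(M)$ for a uniform $m\times n$ matrix $M$.
We construct two distinguishers.

\step{Hiding a column witness}
The first receives $d=\lceil n^\delta\rceil$ vectors from $\F^n$.
It expands them into $mw$ vectors, stacks these into an $m\times n$ matrix $M$, and runs the reasoner on $s(M)$.
On uniform input it accepts with probability $\pi_n\pm o(1)$, by Lemma~\ref{lem:expand}(b).
On planted input, Lemmas~\ref{lem:expand}(a) and~\ref{lem:stack} give $M$ a column witness with error $r$, except with probability
\[
m(2twd^{-\beta})^{r+1}=\BigO\bigl(n^{h-\beta\delta(r+1)}\bigr)=o(1).
\]
By Lemma~\ref{lem:basic} it then accepts with probability at most $0.01+o(1)$.
Its running time is $\BigO(mdn+(mn)^{c_t})$, which is $\BigO(n^{(h+2)c_t})=\BigO(n^{\gamma t})$.

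\step{Hiding a row witness}
The second receives $\lceil m^\delta\rceil$ vectors from $\F^m$.
For large $n$ we have $m^\delta\ge n^2\ge nw$, so it can stack $nw$ of them into an $n\times m$ matrix $M'$.
It runs the reasoner on $s((M')^*)$.
On uniform input it accepts with probability $\pi_n$.
On planted input, $D$ is a column witness of $M'$ with error $0$.
By Lemmas~\ref{lem:star} and~\ref{lem:exact}, $s((M')^*)$ is $k_t$-refutable, so the distinguisher accepts with probability at least $0.99$.
Its running time is $\BigO((mn)^{c_t})$, which is $\BigO(m^{\gamma t})$.

\step{Combining the two}
If $\pi_n\ge1/2$, the first distinguisher has advantage at least $0.49-o(1)$ in dimension $n$.
If $\pi_n<1/2$, the second has advantage at least $0.49$ in dimension $n^h$.
One of these cases occurs for infinitely many $n$, which contradicts the Planted XOR Assumption.

Finally, given a large $k$, take the largest odd $t$ with $Ct\log t\le k$.
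Every $k$-reasoner is a $k_t$-reasoner, and $c_t=\Omega(k/\log k)$.
\end{proof}

\section{Other Forms of Limited Reasoning}\label{sec:other}

Since a reasoner may draw any additional sound conclusions, the lower bounds reach beyond one logic.
Call a family $\vdash_0,\vdash_1,\dots$ of relations between finite sets of clauses and atoms a \emph{case-splitting hierarchy} if it has three properties:
\begin{itemize}
\item \emph{Soundness:} $s\vdash_h q$ implies $s\models q$.
\item \emph{Propagation:} there is an $h_0$ such that $\{q\}\in\UP(s)$ implies $s\vdash_{h_0}q$.
\item \emph{Cases:} for every $h$ there is an $h'$ such that $s\cup\{p\}\vdash_h q$ and $s\cup\{\neg p\}\vdash_h q$ together imply $s\vdash_{h'}q$, whenever $p$ is $q$ or occurs in $s$.
\end{itemize}
Belief levels form such a hierarchy, and so do the depth-bounded logics of \cite{DFG,DAg} on clausal premises.

A \emph{strong backdoor} of an unsatisfiable set $s$, with respect to unit propagation, is a set of atoms such that $\UP(s\cup\rho)$ contains the empty clause for every assignment $\rho$ to them \cite{WGS}.
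Solving formulas that have small backdoors, without having to find one, is called a permissive problem in \cite{GS}.

\begin{cor}\label{cor:other}
Each of the following statements implies that sound reasoning has some exponent, and hence implies the conclusion of Theorem~\ref{thm:noisy} for some $c$.
All three are false under the Planted XOR and Low-Noise LPN Assumptions.
\begin{itemize}
\item[(a)] For some constant $c$, there is a case-splitting hierarchy in which every level is decidable in time $\BigO(N^c)$.
\item[(b)] For some constant $c$ and function $f$, a correct SAT solver halts within $f(\kappa)N^c$ steps on every unsatisfiable set in 3-CNF that has a strong backdoor of size at most $\kappa$.
\item[(c)] Some algorithm, given $s$ and $L$, runs in time polynomial in $N+L$, accepts if $s$ has a tree-like resolution refutation with at most $L$ clauses, and rejects if $s$ is satisfiable.
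\end{itemize}
\end{cor}

\begin{proof}
For (a), let $h_{k+1}$ be the level that the third property provides for $h_k$.
By induction on $k$, $s\modelss\B k q$ implies $s\vdash_{h_k}q$.
So a decision procedure for $\vdash_{h_k}$ is a $k$-reasoner.

For (b), the atoms in a splitting tree that shows $k$-refutability form a strong backdoor of size less than $2^k$.
Run the solver for $f(2^k)N^c$ steps and accept iff it reports unsatisfiability.
Then apply Lemma~\ref{lem:ref}.

For (c), extend such a tree by turning each unit propagation into a split, one of whose branches falsifies a clause at once.
We obtain a decision tree with $\BigO(2^kN)$ nodes that falsifies a clause at every leaf, and hence a tree-like resolution refutation with $\BigO(2^kN)$ clauses.
Use this bound as $L$ and apply Lemma~\ref{lem:ref}.

The claim that all three statements are false under the two assumptions follows from Theorem~\ref{thm:exp}.
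\end{proof}

Giving up unit propagation does not help either, once compound queries are allowed.
Let $\mathcal C$ be the set of clauses in \eqref{c3} and \eqref{c4}, and consider the query
\[
\alpha(M)\;=\;\bigvee_{C\in\mathcal C}\ \bigwedge_{\ell\in C}\neg\ell\;\;\lor\;\;\bigvee_{j\in[t]}\ \bigwedge_{v\in[n]}\ \bigvee_{i\in[m],\,a\in[w]}\langle y_{i,j,a}=1+M[i,v]_a\rangle ,
\]
which has size $\BigO(mn)$.
Every closed assignment $\rho$ satisfies $\rho\modelss\alpha(M)$ by Rules 1--4, using subsumption only.
So the trees of Lemmas~\ref{lem:approx} and~\ref{lem:exact} show $\emptyset\modelss\B k\alpha(M)$.
On the other hand, the model in the proof of Lemma~\ref{lem:basic} falsifies $\alpha(M)$.
With $\alpha(M)$ in place of $s(M)$, Theorems~\ref{thm:noisy}, \ref{thm:clean}, and~\ref{thm:exp} therefore also hold for sound reasoners that answer objective queries over the empty knowledge base.

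\section{Conclusion}

The growth of the exponent with the belief level cannot be removed by redrawing the boundaries of the levels, provided that sparse parities with inverse-polynomial noise are hard to learn.
It occurs in every sound hierarchy that has unit propagation and reasoning by cases.
Under the Planted XOR and Low-Noise LPN Assumptions, the best exponent for level $k$ lies between $\Omega(k/\log k)$ and $\BigO(k)$.
A logic that aims at a fixed polynomial bound then has to restrict its inputs or give up some case splits, for instance by prescribing which atoms may be split.

Our results are conditional, and we have not derived them from a worst-case assumption.
Theorem~\ref{thm:noisy} also needs inverse-polynomial noise, because with a constant noise rate the parameter $r$ would grow with $n$.
Whether hardness at constant noise suffices remains open, as does the removal of the factor $\log k$.
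A further question is whether the same assumptions make it hard to tell satisfiable sets from sets that contain an unsatisfiable subset of constant size.

\end{document}
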